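\documentclass{amsart}
\usepackage{hyperref}

\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\tto}{\Rightarrow}
\newcommand{\eps}{\epsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\musc}{\mu_{\mathrm{sc}}}
\newcommand{\av}[1]{\langle #1\rangle}

\DeclareMathOperator{\E}{\mathbf{E}}
\let\P\relax
\DeclareMathOperator{\P}{\mathbf{P}}
\DeclareMathOperator{\I}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[A short proof of Chin's characterization]{A Short Proof of Chin's
Characterization of Convergence to the Semicircle Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
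Consider random Hermitian matrices whose entries on and above the diagonal are
independent. Assuming weak centering and Lindeberg-type conditions, and uniform
integrability of the row sums of the truncated second moments, Chin proved that
the mean spectral distribution tends to the semicircle distribution exactly when
these row sums tend to one in mean. We give a short proof of this theorem under
the same assumptions, which allow complex entries and infinite variances.
Both implications follow by elementary inequalities from one approximate
equation for the diagonal of the resolvent, which we derive directly.
No counting of walks, concentration of measure, or spectral perturbation
inequality is needed.
\end{abstract}
\maketitle

\section{Introduction}

A \emph{Hermitian Wigner ensemble} is a sequence $(W_n)_{n\in\N}$ in which
$W_n=(w_{ij})_{i,j=1}^n$ is a random Hermitian matrix and the entries $w_{ij}$,
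$i\le j$, are independent. The \emph{empirical spectral distribution}
$\mu_{W_n}$ puts mass $1/n$ on each of the $n$ eigenvalues of $W_n$, and its mean
$\E\mu_{W_n}$ is the probability measure $B\mapsto\E[\mu_{W_n}(B)]$.
Writing $\tto$ for weak convergence, we ask when $\E\mu_{W_n}\tto\musc$, where
\[ \musc(dx):=\frac1{2\pi}\sqrt{4-x^2}\,\I\{|x|\le2\}\,dx \]
is the \emph{semicircle distribution}.

The first sufficient conditions are due to Wigner \cite{Wig55,Wig58}.
For centered entries of variance $1/n$, it is enough to assume the
\emph{Lindeberg condition}
\begin{equation}\label{eq:lind}
\frac1n\sum_{i,j=1}^n\E[|w_{ij}|^2;|w_{ij}|>\eps]\to0
\qquad\text{for every $\eps>0$;}
\end{equation}
see Pastur \cite{Pas73} and \cite[Theorem 2.9]{BS10}.
For real entries, G\"otze, Naumov, and Tikhomirov \cite{GNT15} allowed unequal
variances, provided that their row sums are uniformly bounded and tend to $1$ in
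mean. Related sufficient conditions appear in \cite{Zhu18,Chi19}.
Chin then removed the uniform bound and proved a converse.

\begin{theorem}[characterization, {\cite[Theorem 1.6]{Chi21}}]\label{thm:var}
Suppose that a Hermitian Wigner ensemble has centered entries of finite variance
and satisfies \eqref{eq:lind}. Put $\rho_i:=\sum_j\E|w_{ij}|^2$, and suppose that
$n^{-1}\sum_{i\in J_n}\rho_i\to0$ whenever $J_n\subset\{1,\ldots,n\}$ and
$|J_n|/n\to0$. Then
\[ \E\mu_{W_n}\tto\musc\quad\text{if and only if}\quad
\frac1n\sum_{i=1}^n|\rho_i-1|\to0. \]
\end{theorem}

This is a special case of a theorem that does not require the entries to have
any moments. To state it, put
\[ y_{ij}:=w_{ij}\I\{|w_{ij}|\le1\},\qquad s_{ij}:=\E|y_{ij}|^2,\qquad
r_i:=\sum_{j=1}^n s_{ij}. \]
The assumptions are
\begin{gather}
\frac1n\sum_{i,j=1}^n|\E y_{ij}|^2\to0,\label{eq:zero}\\
\frac1n\sum_{i,j=1}^n\P(|w_{ij}|>\eps)\to0
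\qquad\text{for every $\eps>0$,}\label{eq:tail}\\
\frac1n\sum_{i\in J_n}r_i\to0
\qquad\text{whenever $J_n\subset\{1,\ldots,n\}$ and $|J_n|/n\to0$.}
\label{eq:margin}
\end{gather}

\begin{theorem}[general characterization, {\cite[Theorem 1.8]{Chi21}}]
\label{thm:main}
For a Hermitian Wigner ensemble with the properties
\eqref{eq:zero}--\eqref{eq:margin}, the convergence $\E\mu_{W_n}\tto\musc$ is
equivalent to
\begin{equation}\label{eq:row}
\frac1n\sum_{i=1}^n|r_i-1|\to0.
\end{equation}
\end{theorem}

\begin{remark}
\begin{enumerate}
\item
As noted in \cite{Chi21}, \eqref{eq:row} implies \eqref{eq:margin}, because
$r_i\le1+|r_i-1|$. So \eqref{eq:margin} is a restriction only in the necessity
direction.
\item
In \cite{Chi21} the summand in \eqref{eq:zero} is printed as $(\E y_{ij})^2$,
but is used as a squared modulus. For complex entries the modulus is needed:
the deterministic rank one matrix with
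$w_{jk}=n^{-1/2}\exp(2\pi\ii(j-k)/n)$ has all $r_j=1$, and
$\sum_{j,k}w_{jk}^2=0$ for $n\ge3$.
\item
By \cite[Lemma 1.3]{Chi21}, $\E\mu_{W_n}\tto\musc$ is equivalent to
$\mu_{W_n}\tto\musc$ a.s.\ for every Hermitian Wigner ensemble.
We neither use nor reprove this separate fact.
\end{enumerate}
\end{remark}

The purpose of this paper is to give a short proof of Theorem~\ref{thm:main}.
The only earlier proof that we know of is Chin's. It first replaces $W_n$ by a
centered matrix with uniformly small entries, using the rank and perturbation
inequalities, Bernstein's inequality, and concentration of the spectral measure.
Sufficiency is then proved by counting closed walks. Necessity comes from the
second and fourth spectral moments, which give the mean and the mean square of
the row sums. The main obstacle is that weak convergence does not imply
convergence of moments. Chin overcomes it by deleting rows and bounding the sixth
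moment of what remains, by means of an eighth moment estimate, interlacing, and
a compactness argument.

We keep Chin's idea of comparing a mean with a mean square, but apply it to the
diagonal entries of
\[ W_n^2\,(I+t^2W_n^2)^{-1}, \]
where $t>0$ is small and fixed. This is a bounded continuous function of $W_n$,
so weak convergence gives the mean of these entries at once. The two-sided
inequality \eqref{eq:sandwich} then bounds their mean square and shows that they
are close to the $r_i$. Thus the obstacle does not arise. We also have no need to
modify $W_n$, since large entries and nonzero means can be handled one column at
a time.

Our tool is Girko's canonical equation \cite{Gir94}, also called the quadratic
vector equation \cite{AEK19}. Its derivation from a Schur complement and a
quadratic form estimate is classical, as is its use for sufficiency; compare
\cite{Pas73,Gir94}, \cite[Section 2.3]{BS10}, and \cite[Appendix E]{Chi19}.
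Molchanov, Pastur, and Khorunzhii \cite{MPK92} already used an equation of this
kind to decide when band matrices have a semicircular limit. What we add is the
necessity argument of Section~\ref{sec:nec}, together with the observation that
the classical derivation works directly under
\eqref{eq:zero}--\eqref{eq:margin}, where the row sums may be unbounded.
Beyond basic linear algebra and probability, we use only the formula for the
Stieltjes transform of $\musc$ and the fact that a finite measure is determined
by its Stieltjes transform.

Section~\ref{sec:eq} states the equation, and Section~\ref{sec:nec} deduces
necessity from it. The equation is proved in Section~\ref{sec:comp} and gives
sufficiency in Section~\ref{sec:suff}. Appendix~\ref{app:red} checks that
Theorem~\ref{thm:main} contains Theorem~\ref{thm:var}.

\section{An equation for the resolvent}\label{sec:eq}

In Sections \ref{sec:eq}--\ref{sec:suff} we assume
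\eqref{eq:zero}--\eqref{eq:margin}. Dependence on $n$ is suppressed, and limits
are taken as $n\to\infty$ unless we say otherwise. Products, absolute values, and
inequalities of vectors are understood coordinatewise, and scalars are identified
with constant vectors. For a random vector $u\in\C^n$, write
\[ \av{u}:=\frac1n\sum_{i=1}^n\E u_i. \]
The matrix $S:=(s_{ij})$ is symmetric, so $\av{u\,(Sv)}=\av{v\,(Su)}$.
We use \eqref{eq:margin} in the following form.

\begin{lemma}[uniform integrability]\label{lem:ui}
The quantity $\omega(C):=\limsup\av{r\I\{r>C\}}$ tends to $0$ as $C\to\infty$.
For any random vectors $p\in[0,1]^n$ and any $C>0$,
\begin{equation}\label{eq:ui}
\limsup\av{rp}\le C\limsup\av{p}+\omega(C).
\end{equation}
In particular, $\limsup\av{r}<\infty$, and $\av{p}\to0$ implies $\av{rp}\to0$.
\end{lemma}

\begin{proof}
If the first claim fails, there are $\eps>0$ and $n_1<n_2<\cdots$ such that
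$\av{r\I\{r>k\}}>\eps$ for $n=n_k$. For this $n$, take a minimal set
$J_n\subset\{i:r_i>k\}$ with $\sum_{i\in J_n}r_i>\eps n$.
Minimality gives $k(|J_n|-1)\le\eps n$. With $J_n$ empty for all other $n$,
these sets violate \eqref{eq:margin}.
The bound \eqref{eq:ui} follows from $rp\le Cp+r\I\{r>C\}$.
\end{proof}

Let $t\in(0,1/2]$ be independent of $n$, and define
\[ R:=(I+\ii tW_n)^{-1},\qquad g_i:=R_{ii}, \]
where $\ii$ is the imaginary unit. By the spectral theorem, $R$ has operator norm
$\|R\|\le1$, and $(R+R^*)/2=(I+t^2W_n^2)^{-1}$. Hence $|g|\le1$ and
$0\le\re g\le1$. Also,
\begin{equation}\label{eq:trace}
\av{g}=\int_\R\frac{\E\mu_{W_n}(dx)}{1+\ii tx}.
\end{equation}
Up to the factor $1/(\ii t)$, this is the Stieltjes transform of $\E\mu_{W_n}$ at
$\ii/t$. For the semicircle distribution, the corresponding number is
\[ m:=\int_\R\frac{\musc(dx)}{1+\ii tx}=\frac{2}{1+\sqrt{1+4t^2}}; \]
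see \cite[Section 2.3]{BS10}. It satisfies
\begin{equation}\label{eq:m}
0<m<1\qquad\text{and}\qquad1-m=t^2m^2.
\end{equation}
The vector $g$ nearly satisfies a similar equation, as we prove in
Section~\ref{sec:comp}.

\begin{lemma}[approximate equation]\label{lem:eq}
For each $t\in(0,1/2]$, the random vector $e$ defined by
\begin{equation}\label{eq:qve}
1-g=t^2g\,(Sg)+e
\end{equation}
satisfies $\av{|e|}\to0$.
\end{lemma}

\section{Proof of necessity}\label{sec:nec}

Write $g=a+\ii b$ with $a$ and $b$ real, and put
\[ h:=(1-a)/t^2,\qquad q:=a\,(Sa). \]
Thus $h$ is the diagonal of $W_n^2(I+t^2W_n^2)^{-1}$. From $0\le a\le1$ we get
$0\le h\le t^{-2}$ and $0\le q\le r$.
We will compare $r$ with $q$, $q$ with $h$, and $h$ with $1$.

\begin{lemma}[real form of the equation]\label{lem:real}
For each $t\in(0,1/2]$, we have $\av{|h-q|}\to0$.
\end{lemma}

\begin{proof}
The imaginary part of \eqref{eq:qve} reads
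$b\,(1+t^2Sa)=-t^2a\,(Sb)-\im e$. As $a\ge0$, this gives
\[ |b|+t^2|b|\,(Sa)\le t^2a\,(S|b|)+|e|. \]
On averaging, the two terms containing $S$ cancel by symmetry. Therefore
$\av{|b|}\le\av{|e|}\to0$, and Lemma~\ref{lem:ui} gives $\av{r|b|}\to0$.
The real part of \eqref{eq:qve} reads $h-q=t^{-2}\re e-b\,(Sb)$.
Since $|Sb|\le r$, we obtain
$\av{|h-q|}\le t^{-2}\av{|e|}+\av{r|b|}\to0$.
\end{proof}

\begin{lemma}[two-sided bound]
For every $n$ and every $t\in(0,1/2]$,
\begin{equation}\label{eq:sandwich}
2t^2\av{qh}\le\av{r-q}\le2\av{r(1-a)}.
\end{equation}
\end{lemma}

\begin{proof}
Since $1-a_ia_j=(1-a_i)+a_i(1-a_j)$ and $0\le a\le1$,
\[ a_ia_j\bigl[(1-a_i)+(1-a_j)\bigr]\le1-a_ia_j\le(1-a_i)+(1-a_j). \]
Multiply by $s_{ij}/n$, sum over $i$ and $j$ using $s_{ij}=s_{ji}$, and take
expectations.
\end{proof}

Suppose now that $\E\mu_{W_n}\tto\musc$. By \eqref{eq:trace} and \eqref{eq:m},
we have $\av{h}\to(1-m)/t^2=m^2$ and $1-m^2\le2(1-m)\le2t^2$.
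With Lemma~\ref{lem:real}, this shows that for every $t\in(0,1/2]$,
\begin{equation}\label{eq:mean}
1-2t^2\le\lim\av{h}=\lim\av{q}\le1.
\end{equation}

Apply the upper bound in \eqref{eq:sandwich}, and then \eqref{eq:ui} with
$p=1-a=t^2h$. We get
\[ \limsup\av{r}\le1+2Ct^2+2\omega(C). \]
The left side depends on neither $t$ nor $C$. Letting $t\to0$ and then
$C\to\infty$ gives $\limsup\av{r}\le1$. Returning to a fixed $t$, we deduce from
\eqref{eq:mean} that
\[ \limsup\av{r-q}\le2t^2. \]

The lower bound in \eqref{eq:sandwich} now yields $\limsup\av{qh}\le1$.
Since $0\le h\le t^{-2}$, Lemma~\ref{lem:real} turns this into
$\limsup\av{h^2}\le1$. Hence, by \eqref{eq:mean},
\[ \limsup\av{(h-1)^2}\le1-2(1-2t^2)+1=4t^2. \]
Finally, $r\ge q$ and the Cauchy--Schwarz inequality give
\[ \limsup\av{|r-1|}
\le\limsup\Bigl(\av{r-q}+\av{|q-h|}+\av{(h-1)^2}^{1/2}\Bigr)\le2t^2+2t. \]
Letting $t\to0$ proves \eqref{eq:row}.

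\section{Computation of the resolvent}\label{sec:comp}

Here we prove Lemma~\ref{lem:eq}. We need a version of the usual estimate for
quadratic forms that allows nonzero means and assumes no bound on the sum of the
variances.

\begin{lemma}[quadratic forms]\label{lem:quad}
Let $y\in\C^n$ have independent coordinates with $|y_j|\le1$, and suppose that
\[ \kappa:=\sum_{j=1}^n\bigl(\E|y_j|^4+|\E y_j|^2\bigr)\le1. \]
If $A$ is a random $n\times n$ matrix independent of $y$ with $\|A\|\le1$, then
\[ \E\Bigl|y^*Ay-\sum_{j=1}^nA_{jj}\E|y_j|^2\Bigr|\le9\sqrt\kappa. \]
\end{lemma}

\begin{proof}
By conditioning, we may take $A$ to be deterministic. Let $B$ be $A$ with its
diagonal set to zero, so that $\|B\|\le2$. Put $u:=\E y$, $\xi:=y-u$, and
$v_j:=\E|\xi_j|^2$. Then $v_j\le1$, and both $\sum_jv_j^2$ and the squared
Euclidean norm $\|u\|^2$ are at most $\kappa$. The expression to be estimated is
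\[ \sum_jA_{jj}\bigl(|y_j|^2-\E|y_j|^2\bigr)
+\xi^*B\xi+u^*B\xi+\xi^*Bu+u^*Bu. \]
The first term has mean square at most $\sum_j\E|y_j|^4\le\kappa$.
The second is the sum over $j<k$ of the variables
$A_{jk}\bar\xi_j\xi_k+A_{kj}\bar\xi_k\xi_j$, which are orthogonal in $L^2$
because the $\xi_j$ are independent and centered. As the rows and columns of $A$
have Euclidean norm at most $1$,
\[ \E|\xi^*B\xi|^2\le2\sum_{j\ne k}|A_{jk}|^2v_jv_k
\le\sum_{j,k}|A_{jk}|^2(v_j^2+v_k^2)\le2\kappa. \]
Since $v_j\le1$, the third and fourth terms each have mean square at most
$\|B\|^2\|u\|^2\le4\kappa$. The last has modulus at most
$2\kappa\le2\sqrt\kappa$. The expected moduli of the five terms therefore add up
to at most $(1+\sqrt2+2+2+2)\sqrt\kappa\le9\sqrt\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:eq}]
Put $\kappa_i:=\sum_j(\E|y_{ij}|^4+|\E y_{ij}|^2)$. For each $\eps>0$ we have
\[ \E|y_{ij}|^4\le\eps^2s_{ij}+\P(|w_{ij}|>\eps), \]
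so \eqref{eq:zero} and \eqref{eq:tail} give
$\limsup\av{\kappa}\le\eps^2\limsup\av{r}$.
By Lemma~\ref{lem:ui}, it follows that $\av{\kappa}\to0$.

Fix $i$. Let $w:=(w_{ji})_{j=1}^n$ be the $i$th column of $W_n$, and let
$y:=(y_{ji})_{j=1}^n$. Form a matrix $A$ by deleting row and column $i$ from
$I+\ii tW_n$, inverting, and putting back a row and a column of zeros.
Then $\|A\|\le1$, and $A$ is independent of $w$. With $\delta_i$ denoting the
$i$th coordinate vector, block inversion gives
\[ \frac1{g_i}=1+\ii tw_{ii}+t^2w^*Aw,\qquad
R-A=g_i\,(\delta_i-\ii tAw)(\delta_i^*-\ii tw^*A). \]
By the first identity,
\[ e_i=g_i\Bigl(\ii tw_{ii}+t^2w^*Aw-t^2\sum_js_{ij}g_j\Bigr). \]
Hence, on the event $\{w=y\}$,
\begin{equation}\label{eq:three}
|e_i|\le|y_{ii}|+\Bigl|y^*Ay-\sum_js_{ij}A_{jj}\Bigr|
+\sum_js_{ij}|A_{jj}-g_j|.
\end{equation}
By the second identity, $R-A=uv^*$ for some vectors $u$ and $v$, and so
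\[ \sum_j|g_j-A_{jj}|\le\|u\|\|v\|=\|R-A\|\le2. \]
Also, $s_{ij}\le(\E|y_{ij}|^4)^{1/2}\le\kappa_i^{1/2}$. If $\kappa_i\le1$, these
bounds and Lemma~\ref{lem:quad} show that the three terms on the right of
\eqref{eq:three} have expectations at most $\kappa_i^{1/4}$, $9\kappa_i^{1/2}$,
and $2\kappa_i^{1/2}$. Thus $p_i:=\min\{|e_i|,1\}$ satisfies
\[ \E p_i\le12\kappa_i^{1/4}+\P(w\ne y)
\le12\kappa_i^{1/4}+\sum_j\P(|w_{ij}|>1), \]
and this is trivially true if $\kappa_i>1$.

Average over $i$. Since $\av{\kappa^{1/4}}\le\av{\kappa}^{1/4}\to0$, condition
\eqref{eq:tail} gives $\av{p}\to0$. By \eqref{eq:qve} we always have
$|e|\le2+r$, and therefore $|e|\le(2+r)p$.
Lemma~\ref{lem:ui} now shows that $\av{|e|}\to0$.
\end{proof}

\section{Proof of sufficiency}\label{sec:suff}

Suppose that \eqref{eq:row} holds, and fix $t\in(0,1/2]$.
Subtracting \eqref{eq:m} from \eqref{eq:qve} gives
\[ m-g_i=t^2\sum_js_{ij}(g_ig_j-m^2)+t^2m^2(r_i-1)+e_i. \]
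Put $d:=|g-m|$. Then $|g_ig_j-m^2|\le d_i+d_j$, and $rd\le d+2|r-1|$ because
$d\le2$. Taking absolute values and averaging, we obtain
\[ \av{d}\le2t^2\av{rd}+t^2\av{|r-1|}+\av{|e|}
\le\tfrac12\av{d}+\tfrac54\av{|r-1|}+\av{|e|}. \]
So $\av{d}\to0$ by \eqref{eq:row} and Lemma~\ref{lem:eq}, and in particular
$\av{g}\to m$.

Let $\nu$ be any subsequential vague limit of $\E\mu_{W_n}$. The integrand in
\eqref{eq:trace} vanishes at infinity, so the Stieltjes transforms of $\nu$ and
$\musc$ agree at $\ii/t$ for all $t\in(0,1/2]$. Being analytic, they agree on the
whole upper half-plane, and thus $\nu=\musc$. As $\musc$ is a probability
measure, Helly's selection theorem gives $\E\mu_{W_n}\tto\musc$.
This completes the proof of Theorem~\ref{thm:main}.

\appendix
\section{Reduction of the finite variance case}\label{app:red}

For completeness we include this routine deduction, which follows \cite{Chi21}.

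\begin{proof}[Proof of Theorem~\ref{thm:var}]
Because the entries are centered,
\[ |\E y_{ij}|^2=\bigl|\E[w_{ij};|w_{ij}|>1]\bigr|^2
\le\E[|w_{ij}|^2;|w_{ij}|>1]. \]
Moreover, $\P(|w_{ij}|>\eps)\le\eps^{-2}\E[|w_{ij}|^2;|w_{ij}|>\eps]$.
Hence \eqref{eq:lind} implies \eqref{eq:zero} and \eqref{eq:tail}.
It also implies
\[ \frac1n\sum_{i=1}^n|\rho_i-r_i|
=\frac1n\sum_{i,j=1}^n\E[|w_{ij}|^2;|w_{ij}|>1]\to0. \]
So the assumption on the $\rho_i$ gives \eqref{eq:margin}, and
$n^{-1}\sum_i|\rho_i-1|\to0$ is equivalent to \eqref{eq:row}.
Now apply Theorem~\ref{thm:main}.
\end{proof}

\end{document}
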